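\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pf}{\noindent\textbf{Proof}. }
\newcommand{\epf}{\hfill\rule{4pt}{8pt}\medskip}

\begin{document}
\title{Cooperative Model Matching with an Unknown-Input Leader: A Distance Criterion and Undecidability for Scalar Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract} We ask when heterogeneous followers on a fixed digraph can asymptotically reproduce the output of a controllable linear leader with $m$ unknown bounded inputs. The followers are nonlinear MIMO systems in a minimum-phase normal form. Each runs a finite-dimensional controller, broadcasts $q$ real functions of its state, and must stay bounded when the leader does. Controllers are Lipschitz on bounded sets, uniformly in time, except at designated followers, where they may be discontinuous. Let $q\ge 2m$, or $q\ge m$ if no follower is designated. We prove that the problem is solvable if and only if, for each output, every follower's relative degree plus its distance from the leader or the nearest designated follower is at most the leader's relative degree. For scalar messages there is no computable criterion. With a fixed stable three-input leader, followers made of integrators and none designated, the existence of such controllers, possibly time-varying, is undecidable. The proof also gives a network that periodic linear controllers can coordinate and linear time-invariant ones cannot.

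\section{Introduction}

A leader driven by an unknown input is harder to follow than an autonomous one. Linear protocols usually leave a residual error \cite{hong}. Exact tracking was obtained in \cite{cao,li} by placing a signum term in every follower. The recent distributed differentiator of \cite{aldana} reconstructs a single-input leader of any order from scalar messages on an undirected graph, again with a discontinuity in every agent.

Tang \cite{tang} formulated this task for heterogeneous nonlinear agents as a cooperative version of model matching \cite{dibenedetto}. He treated single-input single-output agents on undirected graphs whose relative degrees do not exceed that of the leader. His smooth controllers give the leader's input to every agent, and his controller that does without it is discontinuous. Its continuous approximation guarantees only a bounded error. He left MIMO agents and more general graphs open.

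These designs leave a basic question unanswered: which networks can match a prescribed behavior, and where must they give up Lipschitz continuity to do so? Path lengths determine the generic structure at infinity of a linear structured system \cite{woude}, and there are lower bounds on the growth of errors in large networks \cite{bamieh,farnam}. We know of no necessary and sufficient condition for the present problem that covers nonlinear controllers. Our contributions are as follows.
\begin{itemize}
\item We solve the problem for MIMO agents in Tang's normal form, a controllable leader with $m$ inputs, and any fixed digraph rooted at the leader. Discontinuous controllers may be allowed at any chosen set of followers. Messages have dimension at least $2m$, or $m$ if that set is empty. Each hop through a Lipschitz controller costs exactly one unit of relative degree, and a sliding-mode follower restores all that has been lost (Theorem~\ref{thm:distance}).
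\item With scalar messages and $m=3$, we prove that the existence of Lipschitz, possibly time-varying, controllers is undecidable (Theorem~\ref{thm:undec}). The leader is fixed, the graph is acyclic, the followers are uncoupled integrator chains, and all track the same output. The reason is that a network can force the gains of its controllers to solve a given system of polynomial differential equations (Theorem~\ref{thm:universal}).
\end{itemize}

The second result uses the von Staudt encoding of equations by incidences, known in network coding \cite{dfz} and over noncommutative rings \cite{kpy}. Connections between network coding and decentralized stabilization appear in \cite{park}. Undecidability is known for network coding \cite{ctli} and for decentralized decisions in finite-state systems \cite{yin}. Those results concern finite alphabets and do not apply to differential equations that need only converge asymptotically.

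Section 2 states the problem. Section 3 proves the distance criterion, and Section 4 treats scalar messages. Sections 5 and 6 contain examples and conclusions.

\section{Preliminaries and Problem Formulation}

\subsection{Graphs and nonsmooth analysis}

We use a fixed digraph on $\{0,1,\dots,N\}$, where $0$ is the leader. Node $i$ listens to its in-neighbors $\cN_i$. Distances are lengths of shortest directed paths. We write $\partial=d/dt$.

A map $\psi(t,\chi)$ is called \emph{regular} if it is bounded and Lipschitz on $[0,\infty)\times K$ for every compact $K$. Every locally Lipschitz time-invariant map is regular. Discontinuous equations are understood in Filippov's sense. We need two known results.

\begin{lemma}[Levant \cite{levant}]\label{lem:levant}
For every integer $n\ge0$ and every $\Lambda>0$ there are gains $k_0,\dots,k_n$ with the following property. If $|s^{(n+1)}|\le\Lambda$, then every solution of
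\[
\dot\sigma_j=\sigma_{j+1}-k_j|\sigma_0-s|^{\frac{n-j}{n+1}}\sgn(\sigma_0-s)\quad(j<n),\qquad
\dot\sigma_n\in-k_n\sgn(\sigma_0-s),
\]
with $\sgn0=[-1,1]$, equals $(s,\dot s,\dots,s^{(n)})$ after a finite time.
\end{lemma}

\begin{lemma}[{\cite[Theorem 6.42]{bl}}]\label{lem:gateaux}
A Lipschitz map from a nonempty open subset of a separable Banach space into a Hilbert space has a bounded linear G\^ateaux derivative at some point.
\end{lemma}

\subsection{Problem formulation}

The prescribed behavior is
\begin{equation}\label{leader}
\dot w=Sw+Dv,\qquad y_{0k}=c_k^\top w,\quad k=1,\dots,p,
\end{equation}
where $v(t)\in\R^m$ is continuous and $|v(t)|\le l$. The bound $l>0$ is given, but no follower measures $v$. Follower $i$ has the dynamics
\begin{equation}\label{plant}
\dot\zeta_i=A_i\zeta_i+f_i(x_i),\qquad
y_{ik}^{(\rho_{ik})}=u_{ik}+g_{ik}(\zeta_i,x_i),\quad k=1,\dots,p.
\end{equation}
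Here $\rho_{ik}\ge1$, and $x_i$ collects the derivatives $y_{ik}^{(h)}$ with $0\le h<\rho_{ik}$. The unmeasured state $\zeta_i$ may be absent.

\begin{assumption}\label{a1}
There is a path from the leader to every follower.
\end{assumption}
\begin{assumption}\label{a2}
The pair $(S,D)$ is controllable, $D$ has rank $m$, and each $c_k\ne0$.
\end{assumption}
\begin{assumption}\label{a3}
Each $A_i$ is Hurwitz, $f_i$ and $g_{ik}$ are locally Lipschitz, and $|g_{ik}(\zeta,x)-g_{ik}(\zeta',x)|\le M|\zeta-\zeta'|$ for a constant $M$.
\end{assumption}

The relative degree of $y_{0k}$ is $r_k=\min\{r\ge1:c_k^\top S^{r-1}D\ne0\}$. The controllers are
\begin{equation}\label{ctrl}
\dot\xi_i=\phi_i(t,x_i,\xi_i,\mu_{\cN_i}),\quad
u_i=\kappa_i(t,x_i,\xi_i,\mu_{\cN_i}),\quad
\mu_i=\pi_i(t,x_i,\xi_i)\in\R^q,
\end{equation}
where $\xi_i$ has any finite dimension, $\mu_{\cN_i}=(\mu_j)_{j\in\cN_i}$ and $\mu_0=w$. A set $\cR$ of \emph{designated} followers is given. All maps in \eqref{ctrl} must be regular, with one exception: for $i\in\cR$, the maps $\phi_i$ and $\kappa_i$ need only be Borel measurable and bounded on each $[0,\infty)\times K$.

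Let $\chi_i=(\zeta_i,x_i,\xi_i)$, $\chi=(w,\chi_1,\dots,\chi_N)$, $e_{ik}=y_{ik}-y_{0k}$ and $e=(e_{ik})$. The problem is the following. \emph{Find controllers \eqref{ctrl} such that, for every $\chi(0)$ and every admissible $v$, each maximal solution exists on $[0,\infty)$, satisfies $e(t)\to0$, and is bounded if $w$ is bounded.}

\begin{remark}
As in \cite{tang}, a message is a function of the sender's state, so it cannot cross several edges instantaneously. Adaptive and saturated controllers are allowed. Regularity and boundedness exclude gains that grow without limit. No convergence rate, uniform bound or stable equilibrium is required.
\end{remark}

\section{Cooperative Model Matching and Graph Distance}

We first show that asymptotic tracking produces states from which tracking is almost exact for all small inputs.

\begin{lemma}\label{lem:quiet}
Suppose Assumption \ref{a2} holds and \eqref{ctrl} solves the problem. Then there are a compact set $K$ and pairs $(t_\nu,\chi^\nu)$, $\nu=1,2,\dots$, with the following properties.
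\begin{itemize}
\item[(i)] Some solution from $(t_\nu,\chi^\nu)$ with $v=0$ stays in $K$ on $[t_\nu,t_\nu+\nu]$.
\item[(ii)] For each $T>0$ there is $\delta\in(0,l]$ such that, for all $\nu$, every solution from $(t_\nu,\chi^\nu)$ with continuous $v$, $v(t_\nu)=0$ and $|v|\le\delta$ satisfies $|e|\le1/\nu$ on $[t_\nu,t_\nu+T]$.
\end{itemize}
\end{lemma}
\pf Call an admissible input on a compact interval of length at least one an \emph{excursion} if it vanishes at both ends and steers $w$ from $0$ to $0$ with $|w|\le1$. Concatenations of excursions are excursions. Start at time $0$ with $w=0$. A \emph{successor} of a pair $(t,\chi)$ is the endpoint of a solution from that pair driven by an excursion. Let $\varepsilon(t,\chi)$ be the supremum of $|e|$ along all such solutions.

For every $\nu$, each pair reached in this way has a successor with $\varepsilon\le1/\nu$. Otherwise we could concatenate infinitely many excursions, during each of which $|e|$ exceeds $1/\nu$ at some time. This would contradict $e\to0$.

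For $\nu=1,2,\dots$ in turn, pass to a successor $(t_\nu,\chi^\nu)$ with $\varepsilon\le1/\nu$, and then apply $v=0$ for $\nu$ time units. The resulting solution has $|w|\le1$, so it is bounded. This proves (i).

An input as in (ii) can be brought linearly to zero in one more time unit. By controllability, $w$ can then be returned to zero in another unit, by an input that vanishes at both ends and depends linearly on the state. Throughout, $v$ and $w$ are $O(\delta)$. For small $\delta$ the extended input is an excursion, which proves (ii). \epf

Let $d_i$ be the distance from the set $\{0\}\cup\cR$ to node $i$. Thus $d_i=0$ on that set.

\begin{theorem}\label{thm:distance}
Let Assumptions \ref{a1}--\ref{a3} hold. For any $q$, the problem is solvable only if
\begin{equation}\label{crit}
d_i+\rho_{ik}\le r_k\qquad\text{for all followers $i$ and all outputs $k$.}
\end{equation}
Conversely, \eqref{crit} implies solvability if $q\ge2m$, and also if $q\ge m$ and $\cR=\emptyset$.
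\end{theorem}
\pf Step 1 proves necessity, and Steps 2--5 construct the controllers.

{\bf Step 1}: Fix $i,k$ and a unit vector $v^*$ with $\gamma=c_k^\top S^{r_k-1}Dv^*>0$. Apply Lemma~\ref{lem:quiet} with $T=1$. Velocities are bounded near $K$, uniformly in time. Hence, for small $\tau$ and all $\nu$, all solutions from $(t_\nu,\chi^\nu)$ stay in one compact set on $[t_\nu,t_\nu+\tau]$. On this interval compare a solution with $v=0$ and a solution with $v=\delta v^*(t-t_\nu)/\tau$. Constants $C$ below do not depend on $\nu$ or $\tau$.

Let $\Delta_d$ be the largest difference between the two solutions, over the interval and over the states of all nodes $j$ with $d_j\ge d$. Then $\Delta_0\le C\tau$. If $d_j\ge d\ge1$, node $j$ is a follower with regular dynamics, and its in-neighbors have distance at least $d-1$. Therefore $\Delta_d\le C\tau\Delta_{d-1}$, and so $\Delta_d\le C\tau^{d+1}$.

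The two values of $y_{ik}^{(\rho_{ik})}$ consequently differ by at most $C\tau^{d_i}$. For $d_i\ge1$ this follows from the bound on $\Delta_{d_i-1}$, and for $d_i=0$ from boundedness. The final values of $y_{ik}$ thus differ by at most $C\tau^{d_i+\rho_{ik}}$. Those of $y_{0k}$ differ by $\delta\gamma\tau^{r_k}/(r_k+1)!+O(\tau^{r_k+1})$. By Lemma~\ref{lem:quiet}(ii),
\[
\frac{\delta\gamma}{(r_k+1)!}\tau^{r_k}\le C\tau^{d_i+\rho_{ik}}+C\tau^{r_k+1}+\frac2\nu .
\]
Letting $\nu\to\infty$ and then $\tau\to0$ gives \eqref{crit}.

{\bf Step 2}: By the controller canonical form \cite{luenberger}, there are vectors $b_1,\dots,b_m$ and integers $n_j\ge1$ with three properties. The functions $b_j^\top S^hw$, $0\le h<n_j$, are coordinates for $w$. We have $b_j^\top S^hD=0$ for $h<n_j-1$. The matrix $\Gamma$ with rows $b_j^\top S^{n_j-1}D$ is invertible.

Use instead the coordinates $\omega_{jh}=b_j^\top(S+I)^{n_j-h}w$, $1\le h\le n_j$. They satisfy
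\begin{equation}\label{chain}
\dot\omega_{j,h+1}=-\omega_{j,h+1}+\omega_{jh}.
\end{equation}
Define signals $\omega_{jh}$ for $h>n_j$ by \eqref{chain} with zero initial values, and put $\omega_h=(\omega_{1h},\dots,\omega_{mh})^\top$. The input first appears in the $h$-th derivative of $\omega_h$, with coefficient $\Gamma$. Since $\Gamma$ is invertible, the relative degree of a nonzero linear function of $w$ is the least $h$ occurring in its expansion in the coordinates $\omega_{jh}$.

{\bf Step 3}: Let $\ell_i$ be the distance from the leader to $i$. Follower $i$ selects an in-neighbor $j$ with $\ell_j=\ell_i-1$. It sets $\alpha_i=\eta_j$, or $\alpha_i=\omega_1$ if $j=0$, and broadcasts the state $\eta_i\in\R^m$ of
\[
\dot\eta_i=-\eta_i+\alpha_i .
\]
By \eqref{chain} and induction, $\alpha_i-\omega_{\ell_i}\to0$ for every $v$.

{\bf Step 4}: We show that a follower $i\in\cR$ can recover $\omega_1$. Write $\ell=\ell_i$. Let $\bar w$ collect $w$ and the $\ell-1$ filter states on the selected path to $i$. Then
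\[
\dot{\bar w}=\bar S\bar w+\bar Dv,\qquad \alpha_i=\bar C\bar w,\qquad \omega_1=\bar C(\bar S+I)^{\ell-1}\bar w,
\]
and $\bar C\bar S^h\bar D=0$ for $h<\ell-1$. If $v=0$ and $\alpha_i\equiv0$, the filter states and $\omega_1$ vanish, and $w\to0$ by \eqref{chain}. So $(\bar C,\bar S)$ is detectable. Choose $L$ with $\bar A=\bar S-L\bar C$ Hurwitz, and let follower $i$ run
\[
\dot{\hat w}=\bar S\hat w+Ls,\qquad s=\alpha_i-\bar C\hat w .
\]
The error $\epsilon=\bar w-\hat w$ obeys $\dot\epsilon=\bar A\epsilon+\bar Dv$, and $s=\bar C\epsilon$.

The families $\bar C\bar A^h$ and $\bar C\bar S^h$ are related by a block triangular transformation with identity diagonal. Hence $s^{(h)}=\bar C\bar A^h\epsilon$ for $h<\ell$, and $\omega_1$ is a fixed linear function of $\hat w,s,\dots,s^{(\ell-1)}$. Moreover, $s^{(\ell)}=\bar C\bar A^\ell\epsilon+\bar C\bar A^{\ell-1}\bar Dv$ is eventually bounded by a constant $\Lambda$ that depends only on $l$ and the matrices.

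Apply Lemma~\ref{lem:levant} with $n=\ell-1$ to each component of $s$. The differentiator has at most linear growth, so it cannot escape before the bound takes effect. We obtain a linear function $\eta_i'$ of the controller state that equals $\omega_1$ after a finite time.

{\bf Step 5}: Each $i\in\cR$ also broadcasts $\eta_i'$, and sets $\alpha_i'=\eta_i'$. Each other follower selects an in-neighbor $j$ with $d_j=d_i-1$. It sets $\alpha_i'=\eta_j'$, or $\alpha_i'=\omega_1$ if $j=0$, and also broadcasts the state of $\dot\eta_i'=-\eta_i'+\alpha_i'$. This uses $2m$ scalars in all. If $\cR=\emptyset$, take $\alpha_i'=\alpha_i$ and omit the second message. In both cases $\alpha_i'-\omega_{h_i}\to0$, where $h_i=\max\{d_i,1\}$.

Passing $\alpha_i'$ through further copies of \eqref{chain}, follower $i$ estimates every coordinate $\omega_{jh}$ with $h\ge h_i$, with errors tending to zero. Fix $k$ and write $\rho=\rho_{ik}$. If $\rho<r_k$, then for $h\le\rho$ the function $c_k^\top S^hw$ has relative degree $r_k-h\ge h_i$, by \eqref{crit}. If $\rho=r_k$, then $i\in\cR$ and all of $w$ is estimated. In either case, Step 2 gives estimates $\hat y_h$ with $\hat y_h-c_k^\top S^hw\to0$ for $0\le h\le\rho$.

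As in \cite{tang}, let $\dot{\hat\zeta}_i=A_i\hat\zeta_i+f_i(x_i)$. Take
\begin{align*}
u_{ik}&=-g_{ik}(\hat\zeta_i,x_i)+\hat y_\rho-\sum_{h<\rho}\binom{\rho}{h}\big(y_{ik}^{(h)}-\hat y_h\big)-\theta\sgn\hat\sigma,\\
\hat\sigma&=\sum_{h<\rho}\binom{\rho-1}{h}\big(y_{ik}^{(h)}-\hat y_h\big),
\end{align*}
with $\theta=0$ if $\rho<r_k$, and $\theta>l|c_k^\top S^{\rho-1}D|$ if $\rho=r_k$. Only designated followers use a signum term. The error $\hat\zeta_i-\zeta_i$ decays exponentially. By Assumption~\ref{a3}, the variable $\sigma=(\partial+1)^{\rho-1}e_{ik}$ satisfies
\[
\dot\sigma=-\sigma-\theta\sgn(\sigma+\epsilon_1)-c_k^\top S^{\rho-1}Dv+\epsilon_2 ,
\]
where $\epsilon_1,\epsilon_2$ have bounds that are independent of $x_i$ and tend to zero. The term in $v$ is zero if $\rho<r_k$, and is dominated by $\theta$ otherwise. Hence $\sigma$ is bounded, $x_i$ and $\zeta_i$ cannot escape in finite time, and $\sigma\to0$. It follows that $e_{ik}^{(h)}\to0$ for $h<\rho$. If $w$ is bounded, so are all filter and observer states, then $x_i$, and finally $\zeta_i$ and $\hat\zeta_i$. \epf

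\begin{remark}
If every follower is designated, \eqref{crit} is the relative degree assumption of \cite{tang}, now necessary and sufficient for MIMO agents on digraphs. If $\cR=\emptyset$ and \eqref{crit} fails, no regular controller with bounded states removes the residual error, whatever its order or adaptation law. Unlike the adaptive design in \cite{tang}, our construction uses the graph distances and, at designated followers, the bound $l$.
\end{remark}

\section{Undecidability for Scalar Messages}

From now on $q=1$ and $\cR=\emptyset$. Theorem~\ref{thm:distance} settles this case for $m=1$. We show that for $m=3$ no computable condition can replace \eqref{crit}.

Let $z$ be the lag operator $(zh)(t)=\int_0^te^{-(t-\tau)}h(\tau)\,d\tau$. We fix $l=1$ and the leader
\begin{equation}\label{fixed}
\dot w_{j1}=-w_{j1}+v_j,\qquad \dot w_{j,h+1}=-w_{j,h+1}+w_{jh},\qquad j=1,2,3,\quad h=1,\dots,6.
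\end{equation}
From zero initial state, $w_{jh}=z^hv_j$. Let $\ba,\bb,\bc$ be the unit rows of length three. The leader has six outputs, indexed by
\[
F\in\mathcal F=\{\ba,\ \bb,\ \bc,\ \bb-\bc,\ \ba+\bb,\ \ba+z\bb\}.
\]
Output $F$ is the linear function of $w$ whose zero-state response is $z^6Fv$. Each has relative degree six. The followers are $y_{iF}^{(\rho_{iF})}=u_{iF}$, $F\in\mathcal F$.

\subsection{Encoding equations in a network}

A \emph{scheme} consists of finitely many \emph{relays} and \emph{tests}. There are two special relays $B$ and $C$. Every other relay is a \emph{point relay} or a \emph{slope relay}. A test $\mathcal P\to F$ consists of a nonempty set $\mathcal P$ of relays and a row $F\in\mathcal F$. Every scheme contains the tests
\begin{equation}\label{shape}
\{B\}\to\bb,\qquad\{C\}\to\bc,\qquad\{Q,C\}\to\bb,\qquad\{P,B,C\}\to\ba
\end{equation}
for all slope relays $Q$ and all point relays $P$.

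Let $\cK$ be a unital ring, possibly noncommutative, with a distinguished element $z$. A \emph{code} over $\cK$ assigns a row to each relay: $\bb$ to $B$, $\bc$ to $C$, some $\bb+Y\bc$ to each slope relay, and some $\ba+X\bb+Z\bc$ to each point relay. For each test $\mathcal P\to F$, the row $F$ must be a left $\cK$-linear combination of the rows of $\mathcal P$.

\begin{lemma}\label{lem:code}
Let $E$ be a finite system of noncommutative polynomial equations, with integer coefficients, in $z$ and some unknowns. One can compute a scheme with the following properties for every $\cK$.
\begin{itemize}
\item[(i)] If every right-invertible element of $\cK$ is invertible, then a code yields a solution of $E$ among the entries of its rows.
\item[(ii)] If for each $U\in\cK$ there is a unit $\lambda$ such that $\lambda+U$ is a unit, then a solution of $E$ yields a code.
\end{itemize}
\end{lemma}
\pf After adding unknowns, we may assume that every equation is $X_j=1$, $X_j=z$, $X_i+X_j=X_k$ or $X_iX_j=X_k$. Identify a relay with its row, and write $(X,Z)$ for $\ba+X\bb+Z\bc$. We first define links between point relays $P=(X,Z)$ and $P'=(X',Z')$.

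For $F\in\{\bb,\bc,\bb-\bc\}$, an \emph{$F$-link} adds a point relay $R$ and the tests $\{P,R\}\to F$ and $\{P',R\}\to F$. In a code, comparison of first entries gives $F=\alpha(P-R)$ for some $\alpha$. Since $F$ has an entry $1$, the element $\alpha$ is right-invertible. In case (i), therefore, $P-R\in\cK F$. The same holds for $P'-R$, so $P-P'\in\cK F$. Conversely, in case (ii), let $P-P'=UF$ and take $R=P+\lambda F$. Then
\[
F=\lambda^{-1}(R-P)=(\lambda+U)^{-1}(R-P').
\]
The three links thus express $Z=Z'$, $X=X'$ and $X+Z=X'+Z'$, respectively.

An \emph{$\ba$-link} adds a slope relay $Q=\bb+Y\bc$ and the tests $\{P,Q\}\to\ba$ and $\{P',Q\}\to\ba$. The only combination of $P$ and $Q$ that can equal $\ba$ is $P-XQ$. This link therefore expresses that $Z=XY$ and $Z'=X'Y$ for some $Y$.

Introduce point relays $O$ and $J$ with tests $\{O\}\to\ba$ and $\{J\}\to\ba+\bb$. These express $O=(0,0)$ and $J=(1,0)$. For each unknown introduce point relays $L_j$ and $M_j$. Join $L_j$ to $O$ by a $\bb$-link, $M_j$ to $O$ by a $\bc$-link, and $L_j$ to $M_j$ by a $(\bb-\bc)$-link. This expresses $L_j=(X_j,0)$ and $M_j=(0,X_j)$ for some $X_j$. Encode the equations as follows.
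\begin{itemize}
\item For $X_j=1$ add $\{L_j\}\to\ba+\bb$. For $X_j=z$ add $\{L_j\}\to\ba+z\bb$.
\item For $X_i+X_j=X_k$ add a point relay with a $\bc$-link to $L_i$, a $\bb$-link to $M_j$ and a $(\bb-\bc)$-link to $L_k$.
\item For $X_iX_j=X_k$ add $P=(X_i,X_k)$, using a $\bc$-link to $L_i$ and a $\bb$-link to $M_k$. Add $P'=(1,X_j)$ in the same way, using $J$ and $M_j$. Join $P$ and $P'$ by an $\ba$-link.
\end{itemize}
The tests \eqref{shape} hold for all rows of the prescribed forms. Both claims follow. \epf

The \emph{network of a scheme} has the leader \eqref{fixed} and the following followers.
\begin{itemize}
\item Each relay is a follower that listens only to the leader.
\item There are four \emph{layers} of three followers each. The first layer listens to the leader. Each member of a later layer listens to the whole preceding layer.
\item One \emph{monitor} listens only to the fourth layer.
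\item For each test $\mathcal P\to F$, one follower listens to $\mathcal P$ and to the fourth layer.
\end{itemize}
The follower of a test $\mathcal P\to F$ has $\rho_{iF}=4$. All other follower relative degrees are one. The network is acyclic and satisfies Assumptions \ref{a1}--\ref{a3} and \eqref{crit}. The layers deliver all three inputs to each test, but three integrations too late for its output $F$. That output must be obtained from the relays.

\subsection{From nonlinear controllers to linear operators}

Fix $T>0$. Let $\cA$ be the set of operators on $L^2(0,T)$ of the form
\[
(Xh)(t)=x(t)h(t)+\int_0^tf(t)^\top g(\tau)h(\tau)\,d\tau ,
\]
where $x,f,g$ are bounded and measurable, and $f,g$ have any finite dimension. These are the zero-state input-output maps of finite-dimensional linear systems with bounded measurable coefficients. Hence $\cA$ is a ring containing $z$.

A nonzero multiplication operator is not compact. So $X$ determines its \emph{direct term} $x$ and its kernel almost everywhere, and $X\mapsto x$ is a ring homomorphism. A square matrix over $\cA$ whose direct term has an essentially bounded inverse is invertible over $\cA$: solve the output equation of a realization for the input.

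For $n\ge1$, let $\cA_n$ consist of the elements with zero direct term and kernel essentially bounded by a constant times $(t-\tau)^{n-1}$. These sets are two-sided ideals, $\cA_n\cA_{n'}\subset\cA_{n+n'}$, and $z\in\cA_1$.

\begin{lemma}\label{lem:ops}
(i) Let $G$ be a square matrix over $\cA_n$, and let $\beta$ be a matrix of the same size over $\cA$. If $\beta G-z^nI$ has entries in $\cA_{n+1}$, then $\beta$ is invertible over $\cA$.

(ii) Let $X,Y\in\cA$ have direct terms $x,y$. If $Xz-zX-zYz\in\cA_3$, then $x$ has a Lipschitz representative and $\dot x=y$ almost everywhere.
\end{lemma}
\pf (i) Let $\beta_0$ be the direct term of $\beta$, and $k$ the kernel of $G$. For almost every pair $\tau<t$,
\[
\beta_0(t)\,\frac{(n-1)!\,k(t,\tau)}{(t-\tau)^{n-1}}=I+O(t-\tau).
\]
The second factor on the left is uniformly bounded. For almost every $t$ we can choose $\tau$ such that the identity holds and its right side is within $1/2$ of $I$. Thus $\beta_0^{-1}$ exists and is essentially bounded.

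(ii) Let $k(t,\tau)=f(t)^\top g(\tau)$ be the kernel of $X$. Comparing kernels gives
\[
x(t)-x(\tau)=\int_\tau^t\big[y(\sigma)-k(t,\sigma)+k(\sigma,\tau)\big]\,d\sigma+O\big((t-\tau)^2\big)
\]
for almost every $\tau<t$. The right side is $O(t-\tau)$, so $x$ has a Lipschitz representative. Put $\tau=t-\delta$ and divide by $\delta$. Let $\delta\to0$ through values for which the identity holds for almost every $t$. Translations are continuous in $L^1$, so the three averages converge in $L^1_{\rm loc}(0,T)$ to $y$, $-f^\top g$ and $f^\top g$. Hence $\dot x=y$. \epf

The controllers need not be differentiable at any point of a given trajectory. We therefore differentiate with respect to the input, in the spirit of the chain rule of \cite{adm}.

\begin{lemma}\label{lem:lin}
Suppose regular controllers solve the problem on the network of a scheme, and let $T>0$. Then each follower $i$ has a row $G_i$ of length three over $\cA_{d_i+1}$ such that
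\begin{equation}\label{span}
z^{6-\rho_{iF}}F\in\sum_{j\in\cN_i}\cA\,G_j\qquad\text{for all $F\in\mathcal F$, whenever $0\notin\cN_i$.}
\end{equation}
If the controllers are linear and time-invariant, the rows and the coefficients in \eqref{span} can be taken time-invariant.
\end{lemma}
\pf {\bf Step 1}: Apply Lemma~\ref{lem:quiet} and shift time by $t_\nu$. By the Arzel\`a--Ascoli theorem, along a subsequence the shifted maps $\phi_i,\kappa_i,\pi_i$ converge uniformly on compact sets to locally Lipschitz maps, and $\chi^\nu\to\chi^*$.

Let $V$ be the Banach space of continuous inputs on $[0,T]$ that vanish at $0$. By Lemma~\ref{lem:quiet}(i) and Gronwall's inequality, there is an open ball about $0$ in $V$ on which the shifted solutions stay within distance one of $K$ for all $\nu\ge T$. They converge to the solution of the limit system from $\chi^*$. After shrinking the ball, Lemma~\ref{lem:quiet}(ii) shows that this solution has $e\equiv0$ for every input in the ball.

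{\bf Step 2}: For the limit system, the map $v\mapsto(\chi,\mu)$ is Lipschitz from this ball into $H^1\times L^2$. By Lemma~\ref{lem:gateaux} it has a G\^ateaux derivative $\tilde v\mapsto(\tilde\chi,\tilde\mu)$ at some point. We have $\tilde\chi(0)=0$, $\tilde w_{jh}=z^h\tilde v_j$ and $\tilde y_{iF}=z^6F\tilde v$. Take a subsequence of difference quotients that converges almost everywhere. The Lipschitz bounds give, for each $\tilde v$ and almost every $t$,
\begin{equation}\label{dom}
|\dot{\tilde\chi}_i(t)|\le L\,|(\tilde\chi_i(t),\tilde\mu_{\cN_i}(t))|,\qquad
|\tilde\mu_i(t)|\le L\,|\tilde\chi_i(t)|,
\end{equation}
with a constant $L$ independent of $\tilde v$.

Choose a dense sequence of directions in $V$, and fix representatives of their responses. Outside one null set, \eqref{dom} holds for all finite rational combinations of these responses, hence for all finite real combinations. At each remaining $t$, the assignment $(\tilde\chi_i,\tilde\mu_{\cN_i})(t)\mapsto\dot{\tilde\chi}_i(t)$ is therefore a well-defined linear map on a subspace, with norm at most $L$. Extend it by zero on the orthogonal complement.

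This extension is measurable in $t$. Indeed, let the columns of $U_n(t)$ and $W_n(t)$ be its arguments and values for the first $n$ directions. For all large $n$, depending on $t$, the extension equals $W_n(t)U_n(t)^+$, where $^+$ denotes the pseudoinverse. Treat $\tilde\mu_i$ in the same way. We obtain bounded measurable matrices with
\[
\dot{\tilde\chi}_i=\tilde A_i(t)\tilde\chi_i+\tilde B_i(t)\tilde\mu_{\cN_i},\qquad\tilde\mu_i=\tilde C_i(t)\tilde\chi_i
\]
for all $\tilde v$ in a dense subspace of $L^2$.

{\bf Step 3}: The maps $\tilde v\mapsto\tilde w$ and $\tilde\mu_{\cN_i}\mapsto\tilde\mu_i$ have entries in $\cA_1$. Induction along the acyclic graph gives $\tilde\mu_i=G_i\tilde v$, with $G_i$ over $\cA_{d_i+1}$. The signal
\[
(\partial+1)^{\rho_{iF}}\tilde y_{iF}=z^{6-\rho_{iF}}F\tilde v
\]
is a linear function of $\tilde\chi_i$ and $\dot{\tilde\chi}_i$. It is thus obtained from $\tilde\mu_{\cN_i}$ by operators in $\cA$, and \eqref{span} follows by density. For linear time-invariant controllers, use their own constant matrices in Step 2. \epf

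\subsection{Polynomial differential equations}

A \emph{differential system} is a finite list of equations in scalar functions $x_1,\dots,x_n$. Each equation is either polynomial with integer coefficients or of the form $\dot x_i=x_j$. Polynomial right-hand sides are obtained by adding unknowns. A \emph{solution on $(0,T)$} consists of bounded measurable functions that satisfy the equations almost everywhere, the differentiated ones being Lipschitz.

\begin{theorem}\label{thm:universal}
From any differential system $\Sigma$ one can compute a scheme whose network, with $q=1$ and $\cR=\emptyset$, has the following properties.
\begin{itemize}
\item[(i)] If $\Sigma$ has a smooth $2\pi$-periodic solution, then linear controllers with smooth $2\pi$-periodic coefficients solve the problem, with exponential convergence.
\item[(ii)] If any regular controllers solve the problem, then $\Sigma$ has a solution on $(0,T)$ for every $T$. If they are linear and time-invariant, then $\Sigma$ has a constant solution.
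\end{itemize}
\end{theorem}
\pf Replace each $x_i$ by a ring unknown $X_i$, ordering the factors of each monomial arbitrarily. Replace each equation $\dot x_i=x_j$ by
\begin{equation}\label{comm}
X_iz=zX_i+zX_jz .
\end{equation}
Apply Lemma~\ref{lem:code} to the resulting system $E$. Steps 1 and 2 prove (i), and Steps 3 and 4 prove (ii).

{\bf Step 1}: Let $\cB$ be the ring of scalar zero-state input-output maps on $[0,\infty)$ of exponentially stable finite-dimensional linear systems with smooth $2\pi$-periodic coefficients. Let $U\in\cB$ have such a realization $(A_U,B_U,C_U,D_U)$. For large real $\lambda$, the inverse of $\lambda+U$ has state matrix $A_U-B_U(\lambda+D_U)^{-1}C_U$. This is a small perturbation of $A_U$, so the inverse lies in $\cB$. Thus Lemma~\ref{lem:code}(ii) applies.

Let $X_i$ be multiplication by the periodic solution $x_i(t)$. The polynomial equations hold. So does \eqref{comm}, because $(\partial+1)(x_i\,zh)=x_ih+\dot x_i\,zh$ and $(zh)(0)=0$. Hence the scheme has a code over $\cB$.

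{\bf Step 2}: We describe the controllers by their zero-state responses, using stable realizations throughout. A relay with row $H$ filters $(w_{11},w_{21},w_{31})^\top=zv$ once and broadcasts $Hz^2v$. This is a function of time and of its own state. The $j$-th member of layer $d$ broadcasts $z^{d+1}v_j$, which it obtains with one lag filter.

Every follower can now compute $z^5v$, and hence $z^5Fv$ for all $F\in\mathcal F$. By the definition of a code, the follower of a test $\mathcal P\to F$ can also compute $Fz^2v$ from its relays. So every follower can choose $u_{iF}$ to make $(\partial+1)^{\rho_{iF}}y_{iF}$ equal to its computed signal $z^{6-\rho_{iF}}Fv$.

The closed loop is a cascade of exponentially stable periodic linear systems, and the zero-state response of $e$ is zero. For all initial states and bounded inputs, the state is therefore bounded and $e\to0$ exponentially.

{\bf Step 3}: Now take the rows $G_i$ of Lemma~\ref{lem:lin}. Stack those of the fourth layer into a $3\times3$ matrix $G$ over $\cA_5$. Applying \eqref{span} to the monitor with $F=\ba,\bb,\bc$ gives $\beta G=z^5I$ for some $\beta$. By Lemma~\ref{lem:ops}(i), $G=(\beta^{-1}z^3)z^2$. For each test $\mathcal P\to F$, relation \eqref{span} thus becomes
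\begin{equation}\label{test}
Fz^2=\sum_{j\in\mathcal P}\beta_jG_j+Wz^2,\qquad\beta_j\in\cA,\quad W\text{ a row over }\cA_3 .
\end{equation}

We claim that every relay has $G_j=U_jH_jz^2$, where $U_j$ is a unit of $\cA$ and $H_j$ is a row over $\cA$ that has, modulo $\cA_3$, the form required in a code. Use the tests \eqref{shape} in order.

For $B$, equation \eqref{test} reads $\beta_BG_B=(\bb-W)z^2$. The second entry of the right side is $z^2$ modulo $\cA_3$, and $G_B$ is a row over $\cA_2$. By Lemma~\ref{lem:ops}(i), $\beta_B$ is a unit, and we take $H_B=\bb-W$. The same argument with the third entry treats $C$. For a slope relay $Q$ and a point relay $P$, their tests give
\[
\beta_QG_Q=(\bb+YH_C-W')z^2,\qquad
\beta_PG_P=(\ba+XH_B+ZH_C-W'')z^2 ,
\]
with $X,Y,Z\in\cA$ and $W',W''$ over $\cA_3$. Modulo $\cA_3$, the rows in parentheses are $\bb+Y\bc$ and $\ba+X\bb+Z\bc$. Apply Lemma~\ref{lem:ops}(i) to the second and first entries, respectively. It shows that $\beta_Q$ and $\beta_P$ are units, which proves the claim.

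{\bf Step 4}: The operator $z^2$ has dense range, so it can be cancelled on the right in \eqref{test}. Every test then gives $F\equiv\sum_{j\in\mathcal P}\beta_jU_jH_j$ modulo $\cA_3$. Hence the $H_j$ form a code over $\cA/\cA_3$.

A right-invertible element of this ring has a direct term with an essentially bounded inverse, so it is invertible. By Lemma~\ref{lem:code}(i), there are $X_i\in\cA$ that solve $E$ modulo $\cA_3$. Their direct terms satisfy the polynomial equations of $\Sigma$. By Lemma~\ref{lem:ops}(ii), they also satisfy its differential equations.

For linear time-invariant controllers, every operator used above arises from time-invariant ones by ring operations and inversion. The direct terms are then constant. \epf

\begin{theorem}\label{thm:undec}
Let $q=1$ and $\cR=\emptyset$, and fix the leader \eqref{fixed} with its six outputs. No algorithm decides, from an acyclic digraph and integrator-chain followers with $\rho_{iF}\in\{1,4\}$, whether the problem is solvable. This holds even if Assumptions \ref{a1}--\ref{a3} and \eqref{crit} are known to be satisfied. It also holds for every class of regular controllers that contains the linear ones with smooth $2\pi$-periodic coefficients.
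\end{theorem}
\pf By Matiyasevich's theorem \cite{matiyasevich}, no algorithm decides whether a polynomial $\Phi$ with integer coefficients has an integer zero. We express integrality through the zeros of sine functions, a classical device for differential equations (see \cite{adler}). Given $\Phi$ in $n$ variables, let $\Sigma$ consist of $\lambda_0=1$, $\Phi(\lambda_1,\dots,\lambda_n)=0$ and
\[
\dot\lambda_j=0,\quad\dot s_j=\lambda_j\bar s_j,\quad\dot{\bar s}_j=-\lambda_js_j,\quad s_j^2+\bar s_j^2=1,\quad s_j=\psi_js_0,\qquad j=0,\dots,n.
\]
An integer zero of $\Phi$ gives a smooth $2\pi$-periodic solution. Take $s_j=\sin\lambda_jt$, $\bar s_j=\cos\lambda_jt$, and the trigonometric polynomial $\psi_j=\sin(\lambda_jt)/\sin t$.

Conversely, consider any solution on $(0,8)$. The $\lambda_j$ are constant, and $s_j=\sin(\lambda_jt+\vartheta_j)$ for some $\vartheta_j$. The function $s_0$ has two zeros at distance $\pi$ in this interval. By continuity, $|s_j|\le\|\psi_j\|_\infty|s_0|$ everywhere, so $s_j$ vanishes at both. Thus every $\lambda_j$ is an integer.

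By Theorem~\ref{thm:universal}, the network of $\Sigma$ admits periodic linear controllers if $\Phi$ has an integer zero, and admits no regular controllers otherwise. \epf

\begin{remark}
By Theorem~\ref{thm:distance}, every network in this proof is solvable with $q=3$. The difficulty comes entirely from fitting three inputs into scalar messages without losing relative degree. The periodic controllers use a common clock. Theorem~\ref{thm:undec} makes no claim about the class of time-invariant controllers alone, or about approximate tracking.
\end{remark}

\section{Examples}

In the first two examples, $q\ge2m$.

\emph{The network of \cite{tang}.} The leader is a double integrator. The followers are a damped oscillator, a FitzHugh--Nagumo system and a Van der Pol oscillator, with relative degrees $2$, $1$ and $2$. The edges are $0\to1$, $1\leftrightarrow2$ and $0\to3$. Condition \eqref{crit} holds exactly when $\{1,3\}\subset\cR$. Thus neither agent 1 nor agent 3 can use a regular controller, whatever the others do. The signum term of agent 2 can be dispensed with.

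\emph{The number of sliding-mode agents.} Let Assumptions \ref{a1}--\ref{a3} hold, and let $s=\min_{i,k}(r_k-\rho_{ik})\ge0$. Then at most $\lfloor N/(s+1)\rfloor$ designated followers are needed. To see this, take a spanning tree rooted at the leader. While its depth exceeds $s$, designate the node $s$ levels above a deepest leaf and delete that node's subtree. Each step deletes at least $s+1$ followers, all within distance $s$ of the designated one. The bound is attained by a directed chain of identical followers. There, \eqref{crit} requires a designated follower among every $s+1$ consecutive ones.

\emph{A linear network that needs more than linear time-invariant control.} Apply Theorem~\ref{thm:universal} to
\[
\dot x_1=x_2,\qquad\dot x_2=-x_1,\qquad x_1^2+x_2^2=1 .
\]
This system has a periodic solution and no constant one. With scalar messages, its network is therefore coordinated by periodic linear controllers, and by no linear time-invariant controllers of any order. Time-varying gains are known to remove certain decentralized fixed modes \cite{anderson}. That mechanism is absent here, since the leader is stable and each follower can stabilize itself.

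\section{Conclusions}

With messages of dimension at least $2m$, or $m$ when all controllers are regular, cooperative model matching for the agents \eqref{plant} is decided by relative degrees and graph distances. The criterion also tells exactly which sets of followers can keep Lipschitz controllers. With scalar messages and a three-input leader, solvability by regular, possibly time-varying, controllers is undecidable. Scalar messages with two inputs, the decision problem for time-invariant controllers, and the power of continuous non-Lipschitz controllers are not settled here.

\begin{thebibliography}{99}
\bibitem{hong} Y. Hong, J. Hu, and L. Gao, ``Tracking control for multi-agent consensus with an active leader and variable topology,'' \emph{Automatica}, vol. 42, 2006.
\bibitem{cao} Y. Cao and W. Ren, ``Distributed coordinated tracking with reduced interaction via a variable structure approach,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
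\bibitem{li} Z. Li, X. Liu, W. Ren, and L. Xie, ``Distributed tracking control for linear multiagent systems with a leader of bounded unknown input,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.
\bibitem{aldana} R. Aldana-L\'opez, D. G\'omez-Guti\'errez, E. Usai, and H. Haimovich, ``Exact leader estimation: A new approach for distributed differentiation,'' \emph{Int. J. Robust Nonlinear Control}, 2025, arXiv:2502.09529.
\bibitem{tang} Y. Tang, ``Coordination of heterogeneous nonlinear multi-agent systems with prescribed behaviors,'' arXiv:1610.01553, 2016.
\bibitem{dibenedetto} M. D. Di Benedetto and A. Isidori, ``The matching of nonlinear models via dynamic state feedback,'' \emph{SIAM J. Control Optim.}, vol. 24, 1986.
\bibitem{woude} J. W. van der Woude, ``On the structure at infinity of a structured system,'' \emph{Linear Algebra Appl.}, vol. 148, 1991.
\bibitem{bamieh} B. Bamieh, M. R. Jovanovi\'c, P. Mitra, and S. Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
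\bibitem{farnam} A. Farnam and A. Sarlette, ``Towards a comprehensive impossibility result for string stability,'' arXiv:1804.04858, 2018.
\bibitem{dfz} R. Dougherty, C. Freiling, and K. Zeger, ``Linear network codes and systems of polynomial equations,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{kpy} L. K\"uhne, R. Pendavingh, and G. Yashfe, ``Von Staudt constructions for skew-linear and multilinear matroids,'' \emph{Combinatorial Theory}, vol. 3, 2023.
\bibitem{park} S. Y. Park and A. Sahai, ``Network coding meets decentralized control: Network linearization and capacity-stabilizability equivalence,'' arXiv:1308.5045, 2013.
\bibitem{ctli} C. T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' arXiv:2205.11461, 2022.
\bibitem{yin} X. Yin, ``Decentralized decision-making for finite-state systems over finite alphabets is undecidable,'' arXiv:2606.18126, 2026.
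\bibitem{levant} A. Levant, ``Higher-order sliding modes, differentiation and output-feedback control,'' \emph{Int. J. Control}, vol. 76, 2003.
\bibitem{bl} Y. Benyamini and J. Lindenstrauss, \emph{Geometric Nonlinear Functional Analysis}, vol. 1. American Mathematical Society, 2000.
\bibitem{luenberger} D. G. Luenberger, ``Canonical forms for linear multivariable systems,'' \emph{IEEE Trans. Autom. Control}, vol. 12, 1967. For the combination of a linear observer with Levant's differentiator used in Step 4 of Theorem~\ref{thm:distance}, see L. Fridman, A. Levant, and J. Davila, ``Observation of linear systems with unknown inputs via high-order sliding-modes,'' \emph{Int. J. Systems Science}, vol. 38, 2007.
\bibitem{adm} L. Ambrosio and G. Dal Maso, ``A general chain rule for distributional derivatives,'' \emph{Proc. Amer. Math. Soc.}, vol. 108, 1990.
\bibitem{matiyasevich} Yu. V. Matiyasevich, \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
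\bibitem{adler} A. Adler, ``Some recursively unsolvable problems in analysis,'' \emph{Proc. Amer. Math. Soc.}, vol. 22, 1969.
\bibitem{anderson} B. D. O. Anderson and J. B. Moore, ``Time-varying feedback laws for decentralized control,'' \emph{IEEE Trans. Autom. Control}, vol. 26, 1981.
\end{thebibliography}

\end{document}
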